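# AN EXACT FOREST METHOD FOR THE STOCHASTIC TRANSPORTATION PROBLEM WITH NONLINEAR TARIFFS OF BOUNDED SLOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qi's forest iteration method solves the stochastic transportation problem by finitely many one-dimensional monotone equations, and its convergence rests on a decreasing objective value. We show that no objective function is needed and that one equation per route and node is enough. The delivered price on each route may be any increasing function of the price at the source, with slopes between 1/κ and κ. The demand distributions are arbitrary. On any capacitated network with N nodes and M arcs that has an equilibrium, we find one exactly. We use at most M + N one-dimensional monotone equations, assumed to be solved exactly, and a number of arithmetic operations and function evaluations polynomial in M, N and log κ. For rational piecewise linear data the method runs in polynomial time, and it is strongly polynomial when κ is bounded.

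Key words: stochastic transportation problem; forest; tariff; spatial price equilibrium; strongly polynomial algorithm.

## 1. Introduction

Qi [12] showed that the stochastic transportation problem has an optimal solution on a forest, and that the prices on each tree come from one monotone equation in one unknown. His method reaches an optimal forest in finitely many steps because the expected cost decreases. No polynomial bound is given for the number of steps.

The reduction to one unknown uses very little. It is enough that, on each route in use, the price at one end is an increasing function of the price at the other. This remains true with ad valorem tariffs, progressive duties, or shortage penalties that depend on the supplier. In such models there is in general no cost to minimize, so the descent argument is lost. They are usually treated as complementarity problems [14], or as equilibrium flow problems [9].

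Three lines of work are close to ours. The first keeps the objective function. Végh [16] solves separable convex flow problems in strongly polynomial time, given suitable oracles. His method requires price relations of slope 1.

The second drops the objective function in special markets. For assignment markets, Alaei, Jain and Malekian [1] construct exact equilibria by a recursion over submarkets, and algorithms for piecewise linear utilities are given in [2] [4]. These models have indivisible goods and no demand distributions. Meunier and Pradeau [11] solve the affine multiclass equilibrium problem on parallel links in polynomial time when the number of classes is fixed.

The third is the recent work on ARRIVAL [7] and on fixed points of ℓ₁-nonexpansive maps [17] [18]. The latter papers compute approximate fixed points in time polynomial in the number of digits required. Our Section 4 is an approximation result of the same kind, with a direct proof, and we do not claim it as the main novelty. Approximation alone does not settle our problem, since no accuracy chosen in advance identifies the forest for all data.

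In this paper we find the forest and the equilibrium exactly. The tariffs may be nonlinear, provided their slopes lie between 1/κ and κ. The work is polynomial in the size of the network and in log κ. It does not depend on the supplies, the additive costs, the capacities or the distributions. The number of one-dimensional equations does not depend on κ either. Some equations are unavoidable, since arithmetic alone does not suffice even for convex allocation problems [10].

The idea is that the equation of any spanning tree, right or wrong, tells us where to look and at what scale. An approximation with polynomially many digits at that scale then fixes the flow on one arc. Fixing arcs by rescaled approximations goes back to Tardos [15], and trial solutions are used to change scale in [16].

Section 2 formulates the problem. Section 3 solves it on a coarse price grid, and Section 4 locates the prices by moving the grid. Section 5 studies the equation on a tree, and Section 6 shows how to fix an arc. Section 7 contains the algorithm and the main theorem. Section 8 treats piecewise linear data, and Section 9 gives an example.

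## 2. The Equilibria of the Stochastic Transportation Problem with Tariffs

There are m sources i with supplies a_i > 0, and n markets j. The demand at j has distribution function F_j. The unit costs of excess and shortage are q_j⁺ ≥ 0 and q_j⁻ ≥ 0, with q_j = q_j⁺ + q_j⁻ > 0. A unit worth t at i costs g_ij(t) when delivered at j. We call g_ij the *tariff*. We seek shipments x and prices p at all sources and markets such that

$$
\begin{aligned}
&x_{ij}\ge 0,\quad p_j\le g_{ij}(p_i),\ \text{with equality if } x_{ij}>0,\\
&p_i\ge 0,\quad \sum_j x_{ij}\le a_i,\ \text{with equality if } p_i>0,\\
&F_j(w_j-)\le (q_j^- -p_j)/q_j\le F_j(w_j+),\quad w_j=\sum_i x_{ij}.
\end{aligned}\tag{2.1}
$$

The last line says that p_j is the expected marginal value of stock at j. For g_ij(t) = t + c_ij, (2.1) is the optimality system of the program in [12]. An ad valorem rate τ_ij gives g_ij(t) = (1 + τ_ij)(t + c_ij).

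We work with a general network of N nodes and M arcs, without loops. Each arc e = (v,w) has a finite capacity b_e > 0 and a tariff g_e: ℝ → ℝ. We are given an integer κ ≥ 1 such that

$$
(t'-t)/\kappa\le g_e(t')-g_e(t)\le\kappa\,(t'-t)\quad\text{for all } e \text{ and } t<t'. \tag{2.2}
$$

Each node has a nonincreasing *net demand* D_v: ℝ → ℝ. We write [D_v](t) for the interval [D_v(t+), D_v(t−)]. Only these intervals matter, so we may take D_v right continuous.

A *flow* is a vector x with 0 ≤ x ≤ b. Let y_v(x) be inflow minus outflow at v, and let y_S(x) be its sum over a node set S. The *margin* of e = (v,w) is

$$s_e(p)=p_w-g_e(p_v).$$

**Definition 2.1** A flow x and a price vector p form an *equilibrium* if

$$
s_e(p)>0\Rightarrow x_e=b_e,\qquad s_e(p)<0\Rightarrow x_e=0\qquad\text{for all } e, \tag{2.3}
$$

$$
y_v(x)\in[D_v](p_v)\qquad\text{for all } v. \tag{2.4}
$$

They form a *box equilibrium* for the box ∏[α_v, β_v], where α_v < β_v, if p lies in the box, (2.3) holds, and

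$$
y_v(x)\le D_v(p_v-)\ \text{ if } p_v>\alpha_v,\qquad y_v(x)\ge D_v(p_v+)\ \text{ if } p_v<\beta_v. \qquad\square
$$

To put (2.1) in this form, let a = Σa_i and give every route capacity a + 1. Let D_i(t) = −a_i for t ≥ 0 and D_i(t) = 1 for t < 0. For −q_j⁺ < t < q_j⁻, let D_j(t) be a quantile of F_j at level (q_j⁻ − t)/q_j, truncated to [−1, a+1]. Let D_j equal a + 1 to the left of this range and −1 to the right.

Since y_i(x) ≤ 0, condition (2.4) at the sources is the second line of (2.1). Hence no capacity is reached and 0 ≤ w_j ≤ a. The remaining conditions are then the first and third lines.

An *operation* means an arithmetic operation, a comparison, or an evaluation of g_e, g_e⁻¹, D_v(t+) or D_v(t−). For (2.1), the last two are quantiles of F_j.

The following comparison principle is of a classical type [6] [13].

**Lemma 2.2** Let (x,p) and (x′,p′) satisfy (2.3), and let S = {v : p_v > p′_v}. Then y_S(x) ≥ y_S(x′).

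Suppose also that the demands are strictly decreasing, and that y_v(x) ≤ D_v(p_v−) and y_v(x′) ≥ D_v(p′_v+) on S. Then S is empty. In particular, strictly decreasing demands allow at most one equilibrium price vector, and at most one box equilibrium price vector for each box.

**Proof** If e enters S, then s_e(p) > s_e(p′), so x_e ≥ x′_e by (2.3). If e leaves S, then x_e ≤ x′_e in the same way. This proves the first claim. The further assumptions give y_v(x) < y_v(x′) for every v ∈ S, so S is empty. □

## 3. Solutions on a Grid

Fix a box, and cut each side [α_v, β_v] into K consecutive closed intervals, called *bands*.

**Definition 3.1** A *grid solution* consists of a flow x and one band [ℓ_v, r_v] for each node, such that for all arcs e = (v,w) and all nodes v,

$$
x_e<b_e\Rightarrow \ell_w\le g_e(r_v),\qquad x_e>0\Rightarrow g_e(\ell_v)\le r_w, \tag{3.1}
$$

$$
y_v(x)\le D_v(\ell_v)\quad\text{if }\ell_v>\alpha_v, \tag{3.2}
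$$

$$
y_v(x)\ge D_v(r_v)\quad\text{if } r_v<\beta_v. \qquad\square \tag{3.3}
$$

The next proof uses paths and cycles in the manner of algorithms for stable allocation [3].

**Theorem 3.2** A grid solution exists and can be found in O(N(M+N)K) operations.

**Proof** Start with the lowest bands. Put x_e = b_e if ℓ_w > g_e(r_v), and x_e = 0 otherwise. Then (3.1) and (3.2) hold, and we shall preserve them.

Call v *short* if it violates (3.3). Call v *spare* if r_v = β_v or y_v(x) > D_v(r_v). An arc is *open at its head* if s_e(r) > 0 and x_e < b_e. It is *open at its tail* if s_e(r) < 0 and x_e > 0. To *advance* it is to increase x_e in the first case and to decrease x_e in the second. This preserves (3.1). It raises y at the end where the arc is open and lowers y at the other end.

While there is a short node, walk from it, always leaving a node by an arc open at that node. Stop as soon as one of the following happens.

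(1) We reach a spare node. Advance the arcs of the path by a common amount, until an arc ceases to be open, the first node ceases to be short, or the last node ceases to be spare.

(2) We close a cycle. Advance its arcs by a common amount until one ceases to be open.

(3) We are at a node v which is not spare and at which no arc is open. Move v to its next band.

In (1), y rises only at the first node, and not above its demand at the upper end of its band. So (3.2) is preserved. In (2), y does not change. In (3), the new ℓ_v is the old r_v. Condition (3.2) holds because v was not spare, and (3.1) holds because no arc was open at v.

Case (3) occurs fewer than K times at each node. No node ever becomes short. A node becomes spare only when it moves, and an arc becomes open only when one of its ends moves. Hence there are O((M+N)K) steps. Each walk costs O(N) operations if we keep lists of open arcs and update them at each move. At the end no node is short, so (3.3) holds. □

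**Corollary 3.3** Every box has a box equilibrium. If every D_v is unbounded above and below, there is an equilibrium.

**Proof** Take equal bands, let K → ∞, and pass to a subsequence on which the flows converge to some x and the bands shrink to some p. Then (3.1) gives (2.3). If α_v ≤ t < p_v, then eventually ℓ_v > t, so y_v(x) ≤ D_v(t). Thus y_v(x) ≤ D_v(p_v−) whenever p_v > α_v. The other inequality is symmetric.

For the second claim, note that |y_v(x)| ≤ Σb_e. In a large enough box, no price can therefore be at an end of its side. □

## 4. Locating the Prices

In this section the demands are strictly decreasing, every side of the box has length 2R, and (x\*,p\*) is a box equilibrium. Put

$$\Lambda=(2\kappa)^N.$$

A grid solution may be far from p\*. We show that in this case one of its bands contains one of a few fixed intervals.

For h > 0, let h_k = (2κ)^k h. The *h-targets* of node v are the 2N intervals

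$$
[p_v^*+h_k,\ p_v^*+2h_k],\qquad [p_v^*-2h_k,\ p_v^*-h_k],\qquad k=0,\dots,N-1 .
$$

**Lemma 4.1** If no band of a grid solution contains an h-target of its node, then p\*_v − Λh < ℓ_v and r_v < p\*_v + Λh for all v.

**Proof** By assumption, for all v and all k ≤ N − 1,

$$
\ell_v-p_v^*\le h_k\ \Rightarrow\ r_v-p_v^*<2h_k. \tag{4.1}
$$

Since the demands are strictly decreasing,

$$
\ell_v>p_v^*\ \Rightarrow\ y_v(x)\le D_v(\ell_v)<D_v(p_v^*+)\le y_v(x^*). \tag{4.2}
$$

Fix v. If ℓ_v ≤ p\*_v, then (4.1) gives the bound on r_v. Otherwise y_v(x\*) > y_v(x). Decomposing x\* − x into paths and cycles, we get a simple path v_0, …, v_d = v with y_{v_0}(x\*) < y_{v_0}(x). Its forward arcs have x\*_e > x_e, and its backward arcs have x\*_e < x_e. By (4.2), ℓ_{v_0} ≤ p\*_{v_0}.

Let e join v_k and v_{k+1}. Put f = g_e if e is forward and f = g_e⁻¹ if it is backward. In the first case x_e < b_e and x\*_e > 0. In the second, x_e > 0 and x\*_e < b_e. In both cases (3.1) and (2.3) give

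$$
\ell_{v_{k+1}}\le f(r_{v_k}),\qquad p^*_{v_{k+1}}\ge f(p^*_{v_k}).
$$

Therefore

$$
\ell_{v_{k+1}}-p^*_{v_{k+1}}\le\kappa\max\{0,\ r_{v_k}-p^*_{v_k}\}.
$$

Induction with (4.1) gives r_v − p\*_v < 2h_d ≤ Λh. The bound on ℓ_v follows symmetrically from x − x\*. □

The targets are unknown. We find them by Clarkson's technique of iterative reweighting [5].

**Algorithm 4.2 (Locating)** Let 0 < η ≤ R and K = 4N². Give each side of the box a weight density, initially 1.

1. Cut each side into K bands of equal weight, and find a grid solution.
2. If all its bands are shorter than η/Λ, stop and return p̃ = ℓ.
3. Otherwise double the density on each of its bands, and go to Step 1.

**Theorem 4.3** Algorithm 4.2 executes Step 3 at most 11N² ln(4RΛ²/η) times. Its output satisfies |p̃_v − p\*_v| ≤ η for all v.

**Proof** At termination no band can contain an (η/Λ)-target. Lemma 4.1 gives the error bound.

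Now take h = η/(2Λ²). If no band contains an h-target, then all bands are shorter than 2Λh = η/Λ, and we stop. So each execution of Step 3 doubles the weight of at least one of the 2N² h-targets.

After T executions, some target has been doubled at least T/(2N²) times, and its initial weight was at least h. Each execution multiplies the total weight of a side by 1 + 1/K. Hence

$$
h\,2^{T/(2N^2)}\le 2R\,e^{T/(4N^2)} .
$$

Since (ln 2)/2 − 1/4 > 1/11, the bound follows. □

## 5. The Equation on a Tree

During the main algorithm, some arcs are *fixed* at 0 or at capacity, and the others are *free*. Let z_v be the net inflow at v on the fixed arcs. The *reduced problem* has the free arcs and the demands D_v − z_v.

Prices need not be unique. We therefore also keep a closed interval B_v for each node, possibly unbounded. With B = ∏B_v, we maintain two properties.

(A) Every p ∈ B satisfies (2.3) on the fixed arcs.

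(B) The reduced problem has an equilibrium with prices in B.

The reduced problem separates over the connected components of the free arcs, directions being ignored. In Sections 5 and 6 we work on one component C. All arcs are free arcs of C, y refers to these arcs, and (x\*,p\*) is an equilibrium given by (B).

Choose any spanning tree of C and a root. Let π_v(t) be the price at v when the root has price t and all tree arcs have margin zero. It is a composition of tariffs and inverse tariffs, so it is an increasing bijection of ℝ. The *tree equation* is

$$
\sum_{v\in C}z_v\ \in\ \sum_{v\in C}[D_v](\pi_v(t)). \tag{5.1}
$$

This is the one-dimensional monotone equation of [12], with π_v in place of a translation. It has a root. Indeed Σz_v ∈ Σ[D_v](p\*_v), while π(t) < p\* for small t and π(t) > p\* for large t.

Let t⁰ be any root, and put

$$
t^-=\max_v\pi_v^{-1}(\inf B_v),\qquad t^+=\min_v\pi_v^{-1}(\sup B_v),
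$$

where t⁻ = −∞ and t⁺ = +∞ are allowed. Let t̂ be the median of t⁰, t⁻ and t⁺, which is finite. Define the *center* and the *residual* by

$$
\hat p_v=\pi_v(\hat t),\qquad \rho=\max_e|s_e(\hat p)| . \tag{5.2}
$$

If C has no arcs, put ρ = 0.

Let P_v(t) be the point of B_v nearest to t. For ε ≥ 0, define

$$
D_v^\varepsilon(t)=D_v(t)-z_v-(t-P_v(t))-\varepsilon(t-\hat p_v). \tag{5.3}
$$

For ε > 0 these demands are strictly decreasing and unbounded in both directions. By Corollary 3.3 and Lemma 2.2, they have an equilibrium (x^ε, p^ε), and p^ε is unique.

**Lemma 5.1**

(a) Let ε > 0. Let p be p^ε, or the price vector of a box equilibrium for D^ε in a box centered at p̂. Then p_v ≤ p̂_v for some v, and p_w ≥ p̂_w for some w.

(b) As ε → 0, the pairs (x^ε, p^ε) stay bounded. Every limit point is an equilibrium of the reduced problem on C with prices in B.

**Proof** Suppose that (x,p) satisfies (2.3) and that y_v(x) ≤ D^ε_v(p_v−) for all v. Let S = {v : p_v > p\*_v}. For v ∈ S we have D_v(p_v−) − z_v ≤ y_v(x\*). We also have p_v − P_v(p_v) = dist(p_v, B_v), because p\*_v ∈ B_v. Lemma 2.2 now gives

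$$
\sum_{v\in S}\big[\operatorname{dist}(p_v,B_v)+\varepsilon(p_v-\hat p_v)\big]\le 0. \tag{5.4}
$$

(a) Suppose that p_v > p̂_v for all v. No price is then at the lower end of the box, so (5.4) applies and shows that S is empty. Thus p̂_v < p\*_v ≤ sup B_v for all v, which means t̂ < t⁺. Since t̂ is the median, t̂ ≥ t⁻ and t̂ ≥ t⁰.

The first inequality gives p_v − P_v(p_v) ≥ 0 for all v. The second gives Σ(D_v(p_v−) − z_v) ≤ 0. Hence

$$
0=\sum_v y_v(x)\le-\varepsilon\sum_v(p_v-\hat p_v)<0,
$$

a contradiction. The other claim is symmetric.

(b) Apply (5.4) to p^ε. On S we have p^ε_v − p̂_v > p\*_v − p̂_v. Therefore p^ε is bounded above independently of ε, and

$$
\sum_{v\in S}\operatorname{dist}(p_v^\varepsilon,B_v)\le\varepsilon\sum_{v\in C}|p_v^*-\hat p_v| .
$$

The nodes with p^ε_v < p\*_v are treated symmetrically. So p^ε is bounded, its limit points lie in B, and the last two terms of (5.3) tend to zero at p^ε. The equilibrium conditions pass to the limit as in Corollary 3.3. □

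**Definition 5.2** A *fixing pair* consists of a product W of closed intervals W_v, v ∈ C, and an arc e, such that:

1. s_e does not take both a positive and a negative value on W;
2. p^ε ∈ W and s_e(p^ε) ≠ 0 for all sufficiently small ε > 0. □

**Lemma 5.3** Given a fixing pair, fix e at b_e if s_e ≥ 0 on W, and at 0 otherwise. Replace B_v by B_v ∩ W_v for v ∈ C. Then (A) and (B) still hold.

**Proof** Property (A) is immediate. For small ε, x^ε_e equals the value at which e is fixed. A limit point in Lemma 5.1(b) has the same value on e and has prices in B ∩ W. This proves (B). □

## 6. Fixing an Arc

There are two cases, according to the residual.

### A. Zero residual

Here minimum cuts suffice, as in decomposition methods for separable convex problems [8]. For S ⊂ C, let b_in(S) and b_out(S) be the total capacities of the arcs entering and leaving S. Put

$$
f^+(S)=\sum_{v\in S}D_v^0(\hat p_v+)-b_{\rm in}(S),\qquad
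f^-(S)=-\sum_{v\in S}D_v^0(\hat p_v-)-b_{\rm out}(S).
$$

The smallest maximizer of each function is found by one maximum flow computation.

**Theorem 6.1** Suppose that ρ = 0. With O(1) maximum flow computations we can find either a fixing pair, or an equilibrium of the reduced problem on C with prices p̂ in B.

**Proof** Fix ε > 0. Let V⁺, V⁰ and V⁻ be the sets where p^ε − p̂ is positive, zero and negative. For every S,

$$
f^+(S)\le\sum_{v\in S}\big(D_v^0(\hat p_v+)-y_v(x^\varepsilon)\big). \tag{6.1}
$$

We have D⁰_v(p̂_v+) = D^ε_v(p̂_v+). So the terms on the right are positive on V⁺ and nonpositive elsewhere. Since ρ = 0, arcs entering V⁺ have positive margin at p^ε, and arcs leaving it have negative margin. Hence (6.1) is an equality for S = V⁺.

It follows that V⁺ is the smallest maximizer of f⁺. Symmetrically, V⁻ is the smallest maximizer of f⁻. Thus the three sets can be computed, and they do not depend on ε.

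If V⁰ = C, then p^ε = p̂ for all ε. By Lemma 5.1(b), p̂ is an equilibrium price vector in B. All margins are zero, so any flow with y_v(x) + z_v ∈ [D_v](p̂_v) for all v completes it. Finding one is a feasible flow problem.

Otherwise, Lemma 5.1(a) shows that at least two of the three sets are nonempty. Since C is connected, some arc e joins two different sets. Let W_v be [p̂_v, ∞) on V⁺, {p̂_v} on V⁰, and (−∞, p̂_v] on V⁻. Then (W,e) is a fixing pair. □

### B. Positive residual

Some prices may be arbitrarily far from the center, compared with ρ. We separate them from the others by a gap.

Put R_k = (4κ)^k ρ. Let p̃ be any price vector and let 0 ≤ η ≤ ρ/2. One of the N + 1 intervals (R_k, R_{k+1}], k = 0, …, N, contains none of the numbers |p̃_v − p̂_v|. Take the first such k, and define

$$
\begin{array}{lll}
V^+=\{v:\tilde p_v-\hat p_v>R_{k+1}\}, & W_v=[\tilde p_v-\eta,\ \infty) & \text{on } V^+,\\
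V^0=\{v:|\tilde p_v-\hat p_v|\le R_k\}, & W_v=[\tilde p_v-\eta,\ \tilde p_v+\eta] & \text{on } V^0,\\
V^-=\{v:\tilde p_v-\hat p_v<-R_{k+1}\}, & W_v=(-\infty,\ \tilde p_v+\eta] & \text{on } V^-.
\end{array}\tag{6.2}
$$

**Lemma 6.2** Throughout W, an arc that enters V⁺ or leaves V⁻ has positive margin. An arc that leaves V⁺ or enters V⁻ has negative margin.

**Proof** We use only (2.2) and |s_e(p̂)| ≤ ρ. Note that ρ ≤ R_k and η ≤ R_k/2. If e enters V⁺, then on W

$$
s_e\ge-\rho+(R_{k+1}-\eta)-\kappa(R_k+\eta)>0 .
$$

If e leaves V⁺, then

$$
s_e\le\rho+(R_k+\eta)-(R_{k+1}-\eta)/\kappa<0 .
$$

The claims for V⁻ are symmetric. □

**Theorem 6.3** Suppose that ρ > 0. Then we can find a fixing pair in O(N⁶(M+N) log²(2κ)) operations.

**Proof** Put

$$
R=R_{N+1},\qquad \eta=\rho/(5\kappa\Lambda).
$$

Run Algorithm 4.2 for the demands D^ε on the box ∏[p̂_v − R, p̂_v + R], treating ε as a positive infinitesimal. The bands and densities do not involve ε. Demands and flows have the form a′ + a″ε and are only added, subtracted and compared, so we compare them lexicographically.

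This run coincides with the run for every sufficiently small real ε > 0. Fix such an ε, and let (x,p) be a box equilibrium for it. The output p̃ is within η of p. Form the sets (6.2). They do not depend on ε, and p ∈ W.

*We first show that p^ε ∈ W.* The prices on V⁰ are interior to the box, so (2.4) holds there for D^ε. On V⁺ we have y_v(x) ≤ D^ε_v(p_v−).

Freeze the flows on all arcs not contained in V⁺, and subtract their net inflows from the demands on V⁺. The resulting problem on V⁺ has an equilibrium by Corollary 3.3. By Lemma 2.2 its prices are at least p. Substitute this equilibrium on V⁺. Do the same on V⁻, where the new prices are at most p.

The new price vector still lies in W. By Lemma 6.2, the arcs between different sets keep the signs of their margins, so they still satisfy (2.3). We have obtained an equilibrium for D^ε on C. By uniqueness, its price vector is p^ε.

*We next find an arc whose margin has a constant strict sign on W.* By Lemma 5.1(a), neither V⁺ nor V⁻ is all of C. If one of them is nonempty, connectedness and Lemma 6.2 give such an arc.

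Suppose then that V⁰ = C. Let σ = max_e |s_e(p)| and δ = p − p̂. Tree arcs have margin zero at p̂. So if v and w are adjacent in the tree, in either direction, (2.2) gives

$$
\delta_w\le\kappa(\max\{\delta_v,0\}+\sigma).
$$

By Lemma 5.1(a), δ is nonpositive at some node. Following the tree from that node, we get δ_v ≤ (N−1)κ^{N−1}σ for all v. The same bound holds for −δ_v. On an arc attaining the residual, therefore,

$$
\rho\le\sigma+(1+\kappa)(N-1)\kappa^{N-1}\sigma\le 2N\kappa^N\sigma\le\Lambda\sigma .
$$

Thus σ ≥ 5κη. A margin varies by at most 2η(1+κ) ≤ 4κη on W. So an arc attaining σ has a constant strict sign on W. Such an arc is found by evaluating the margins at the ends of the intervals W_v.

*Finally we count operations.* The ratio R/η = 5κΛ(4κ)^{N+1} does not depend on ρ. By Theorem 4.3 there are T = O(N³ log(2κ)) rounds. Each density has O(T) constant pieces, so a round needs O(N(T+K)) operations to form the bands. It needs O(N³(M+N)) more for Theorem 3.2. This gives the stated bound. □

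The same gap settles the question of existence; compare [9].

**Corollary 6.4** The network has an equilibrium if and only if some flow and some price vector satisfy (2.4). In particular, (2.1) has a solution whenever its tariffs satisfy (2.2).

**Proof** Necessity is clear. Let (x⁰, p̂) satisfy (2.4), and choose ρ > 0 with |s_e(p̂)| ≤ ρ for all arcs. Let (x,p) be a box equilibrium for the box of radius R_{N+1} about p̂. Form (6.2) with p̃ = p and η = 0. Then (2.4) holds on V⁰.

By Lemma 6.2, y_{V⁺}(x) = b_in(V⁺) ≥ y_{V⁺}(x⁰). But for each v ∈ V⁺,

$$
y_v(x)\le D_v(p_v-)\le D_v(\hat p_v+)\le y_v(x^0).
$$

So equality holds throughout, and (2.4) holds on V⁺. The set V⁻ is symmetric. For (2.1) we can take x⁰ = 0, since every D_v takes both signs. □

## 7. The Polynomial Forest Method

**Algorithm 7.1** Start with all arcs free and with B_v = ℝ for all v.

1. If all components are finished, stop. Otherwise choose an unfinished component C and any spanning tree of it.
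2. Solve the tree equation (5.1). Compute the center and the residual.
3. Apply Theorem 6.1 if ρ = 0, and Theorem 6.3 if ρ > 0.
4. If an equilibrium on C was found, record it and call C finished. Otherwise fix an arc and reduce B as in Lemma 5.3. Go to Step 1.

**Theorem 7.2 (Convergence Theorem)** Suppose that the tariffs satisfy (2.2) and that the network has an equilibrium. Then Algorithm 7.1 finds an exact equilibrium. It solves at most M + N tree equations and performs

$$
O\big(N^6(M+N)^2\log^2(2\kappa)\big)
$$

further operations. The arcs with 0 < x_e < b_e can be taken to form a forest.

**Proof** Properties (A) and (B) hold at the start and are preserved by Lemma 5.3. Each iteration solves one equation, and either fixes an arc or finishes a component. So there are at most M + N iterations. Their cost is bounded by Theorems 6.1 and 6.3.

At the end, the recorded equilibria and the fixed flows satisfy (2.4), and they satisfy (2.3) on the free arcs. The recorded prices lie in B, so (A) gives (2.3) on the fixed arcs.

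If the arcs with 0 < x_e < b_e contain a cycle, send flow around it until an arc reaches a bound. These arcs have margin zero, so we still have an equilibrium. After at most M repetitions they form a forest. □

**Corollary 7.3** For arbitrary demand distributions and tariffs satisfying (2.2), problem (2.1) can be solved exactly with at most mn + m + n one-dimensional monotone equations and a number of operations polynomial in m, n and log κ. The positive shipments form a forest. □

**Remark 7.4** The distributions need not be continuous, the prices need not be unique, and the tariffs need not be convex or differentiable. The problem of [12] is the case κ = 1. We have not removed the dependence on log κ, and tariffs with flat pieces are not covered. The exponent in Theorem 7.2 is large, and we make no claim about practical speed. □

## 8. Piecewise Linear Data

For piecewise linear data, the equations can be solved by arithmetic. This case includes discrete and piecewise uniform demand distributions.

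**Theorem 8.1** Let the capacities be rational. Let the tariffs and net demands be explicitly given rational piecewise linear functions, with jumps allowed in the demands. Suppose that the tariffs are continuous with positive slopes and that an equilibrium exists. Then an exact equilibrium can be found in polynomial time. The algorithm is strongly polynomial on any class of instances where log κ is bounded by a fixed polynomial in M and N.

**Proof** Take for κ the least power of two satisfying (2.2). Its logarithm is polynomial in the input length.

Each breakpoint of a tree tariff or of a demand gives at most one breakpoint of the right side of (5.1). We sort these points and take as t⁰ a breakpoint or a root of one linear piece. This root has polynomial length. By Theorem 7.2, the total number of arithmetic operations is polynomial in M, N, the number of pieces and log κ.

It remains to bound the lengths of the other numbers. Scale a side of the box to [0,1], with initial weight 1. In round k of Algorithm 4.2, the cumulative weights at the band ends and density breakpoints are multiples of K^{−k}, by induction. The densities are powers of two not exceeding 2^k. So the scaled band ends are multiples of (2K)^{−k}.

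Consequently the center, the residual, the band ends and the finite ends of W all have the form A t̂ + A′. Here A and A′ are rationals whose lengths have a polynomial bound independent of the iteration. The number t̂ is either t⁰, or the image under some π_v⁻¹ of an end of an earlier interval W_v. So these lengths grow by only a polynomial amount in each iteration.

Flows are obtained from capacities and evaluated demands by polynomially many additions and subtractions. They too have polynomial length. □

**Corollary 8.2** Consider spatial price equilibrium problems with rational data, piecewise linear net demands, unit transport costs, and ad valorem rates between 0 and a fixed constant. If such a problem has an equilibrium, one can be found in strongly polynomial time.

**Proof** Here g_e(t) = (1 + τ_e)(t + c_e), so κ is bounded. □

Quotas are covered as capacities. A higher duty above a quota is covered by a parallel arc.

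Our second application is the multiclass problem on parallel links [11]. Class i has mass a_i and pays c_ij(w_j) on link j, where w_j is the total load. Each class may use only its cheapest links.

**Corollary 8.3** For rational masses and rational affine costs with positive slopes, an exact multiclass equilibrium on parallel links can be found in polynomial time, for any numbers of classes and links. The algorithm is strongly polynomial if the ratio of the largest slope to the smallest is bounded.

**Proof** Divide all costs by the smallest slope. Let −p_i stand for the cost paid by class i, and −p_j for the load of link j. Put

$$
D_i(t)=-a_i,\qquad D_j(t)=-t,\qquad g_{ij}(t)=-c_{ij}^{-1}(-t),\qquad b_{ij}=a_i+1 .
$$

By (2.4), no capacity is reached. Then (2.3) says that −p_i ≤ c_ij(w_j), with equality if x_ij > 0. An equilibrium exists by Corollary 6.4. Apply Theorem 8.1. □

## 9. A Numerical Example

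Sources 1 and 2 have supplies 12 and 8. At markets A and B the demand is uniform on [0,20], with q⁺ = 0 and q⁻ = 20. So a market with price p in (0,20) takes 20 − p units. The tariffs are in Table 1.

| source | market A | market B | supply |
|---|---|---|---|
| 1 | t + 2 | t + 4 | 12 |
| 2 | 2t | t + 1 | 8 |

Table 1

Route 2A carries a duty of 100 per cent, and κ = 2. One checks by hand that the only equilibrium is that of Table 2.

| source | x to A | x to B | source price |
|---|---|---|---|
| 1 | 11 | 1 | 7 |
| 2 | 0 | 8 | 10 |
| market price | 9 | 11 | |

Table 2

Start with the wrong tree {1A, 2A, 2B}, rooted at source 2. The prices at 1, 2, A, B are (2t − 2, t, 2t, t + 1). Near its root, the tree equation is

$$(20-2t)+(19-t)=20 .$$

Thus t = 19/3 and p̂ = (32/3, 19/3, 38/3, 22/3). Route 1B has margin −22/3. Hence ρ = 22/3 and η = ρ/2560 < 0.003.

We do not list the locating rounds. By Theorem 4.3 and Lemma 5.1(b), they return prices within η of (7, 10, 9, 11). The margin of route 2A is close to −11 throughout W, so this route is fixed at zero. Note that the route removed belongs to the trial tree, while the route that produced the residual stays free.

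The free arcs now form the tree {1A, 1B, 2B}. With source 1 as root, the prices are (t, t + 3, t + 2, t + 4), and the equation is

$$(18-t)+(16-t)=20 .$$

Its root is t = 7, and the residual is zero. Theorem 6.1 gives the shipments of Table 2. The method has used two equations.
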